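\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\kP}{\kappa_{\rm PE}}
\newcommand{\kI}{\kappa_{\rm ISC}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newenvironment{proof}{{\it Proof.}~~}{\hfill$\square$\medskip}

\begin{document}

\title{The Minimum Level of Service for Consensus and Flocking under Communication Failure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Persistent Excitation (PE) and the Integral Scrambling Condition (ISC) require links of a network to deliver a service $\mu$ in every time window of length $T$. Ancona, Bentaibi and Rossi proved that they ensure consensus and, for non-integrable interactions, flocking. Their rates contain the factors $e^{-KT}$ and $e^{-2KT}$, where $K$ is the maximal interaction strength. We improve these factors to $e^{-KT/4}$ and $e^{-KT/2}$, up to prefactors that are polynomial in $T$, and we show that $1/4$ and $1/2$ are the best constants valid for every number $N$ of agents.

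We then allow $T$ to grow and $\mu$ to decay. For the Cucker--Smale model with a non-increasing interaction $\phi$ and $K=\phi(0)$, PE guarantees flocking if and only if
$$\int_0^{+\infty}g\,\phi=+\infty,\qquad g(t)=\frac{\mu(t)}{T(t)}\exp\Big(-\frac{\lfloor N/2\rfloor-1}{2N}\,KT(t)\Big).$$
Here we assume $\limsup KT(t)/\log t<1/2$ and $\liminf g(2t)/g(t)>1/2$ and, for the ``only if'' part, that $\phi$ is doubling. Under ISC we prove a sufficient condition of the same type, with the best exponential constant valid for all $N$.
\end{abstract}

Cooperative multi-agent systems describe groups in which each member moves toward the members it hears from. The standard examples are the opinion model of Hegselmann and Krause \cite{HK} and the flocking model of Cucker and Smale \cite{CS}. Since real links fail, one would like to know how little communication is enough for the group to agree.

We consider $N\geq2$ agents in $\R^d$. The first-order model is
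\begin{equation}\label{e-1}
\dot x_i=\frac{\lambda_i}{N}\sum_{j=1}^N M_{ij}(t)\,\phi_{ij}\,(x_j-x_i),\qquad \phi_{ij}=\phi(|x_i-x_j|),
\end{equation}
with either fixed scaling $\lambda_i=1$ or normalized scaling $\lambda_i=N/\sum_j\phi_{ij}$. \emph{Consensus} means that all the $x_i$ converge to the same point. The second-order model is
\begin{equation}\label{e-2}
\dot x_i=v_i,\qquad \dot v_i=\frac1N\sum_{j=1}^N M_{ij}(t)\,\phi_{ij}\,(v_j-v_i).
\end{equation}
\emph{Flocking} means that all the $v_i$ converge to the same vector and that the mutual distances stay bounded. We write $\D_X=\max_{i,j}|x_i-x_j|$ and $\D_V=\max_{i,j}|v_i-v_j|$.

The weight $M_{ij}$ describes the state of the link through which $i$ listens to $j$. The quality of a link is measured by a window length $T$ and a level of service $\mu$, which may depend on time. The following hypotheses hold throughout the article.
\begin{description}
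\item[(H1)] $\phi:[0,+\infty)\to(0,+\infty)$ is Lipschitz continuous.
\item[(H2)] The $M_{ij}:[0,+\infty)\to[0,1]$ are measurable. The diagonal weights do not affect the dynamics, and we set $M_{ii}\equiv1$.
\item[(H3)] $T$ is non-decreasing, $\mu$ is non-increasing, and $0<\mu\leq T$.
\end{description}

\begin{definition}\label{d-PE}
The link $(i,k)$ is \emph{persistent} if
$$\int_t^{t+T(t)}M_{ik}(s)\,ds\geq\mu(t)\qquad\forall t\geq0.$$
Condition PE holds if all links are persistent. Condition ISC holds if for all $i,j$ there is $k$ such that $(i,k)$ and $(j,k)$ are persistent.
\end{definition}

For constant $T,\mu$ these are the conditions studied by Ancona, Bentaibi and Rossi \cite{ABR}, whose work is our starting point. They prove consensus with a contraction per window of order $e^{-KT}$ under PE and $e^{-2KT}$ under ISC, up to polynomial factors, where $K$ bounds the interactions. They deduce flocking when $\phi$ is decreasing and not integrable. Related scrambling conditions are treated in \cite{BPS,BS}. More general graphs are covered in \cite{ABR2,BCGR} and, with delays, in \cite{CCP1}. Cicolani, Continelli and Pignotti \cite{CCP2} let $\mu$ decay polynomially on rooted graphs, with $T$ fixed. On the complete graph without delays, the contraction in \cite{CCP1,CCP2} contains the factor $e^{-2KT}$.

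It is also known that growing windows can prevent consensus \cite{Moreau}, even when the growth is logarithmic \cite{BCGR}, and that very slow growth is harmless in discrete time \cite{Lorenz}. Dong, Ha, Jung and Kim \cite{DHJK} obtain flocking with logarithmic windows on switching rooted graphs, for $\phi(r)\gtrsim r^{-\varepsilon}$ with $\varepsilon$ below a bound smaller than $1/(N-1)$. These works allow more general networks than ours. To our knowledge, however, neither the true cost of long windows nor an exact flocking threshold for growing windows was known under PE or ISC. The minimum level of service is raised as an open question in \cite{ABR}.

Our answers involve the two numbers
$$\kP:=\frac{\lfloor N/2\rfloor-1}{2N},\qquad \kI:=\frac{N-2}{2N},$$
which tend to $1/4$ and $1/2$ as $N\to+\infty$. We begin with first-order systems.

\begin{theorem}\label{t-1}
Let $T,\mu$ be constant and let $x$ solve \eqref{e-1}. Let $K_{\min}\leq\lambda_i\phi_{ij}\leq K$ be the bounds given in \eqref{e-K} below, and set $\delta=\frac{\mu K_{\min}}{N(1+KT)}$. For all $t\geq0$:
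\begin{enumerate}
\item[(a)] under PE, $\ \D_X\big(t+(KT+3)T\big)\leq\big(1-\tfrac13\delta^Ne^{-KT/4}\big)\D_X(t)$;
\item[(b)] under ISC, $\ \D_X\big(t+(2N+2)T\big)\leq\big(1-\tfrac12\delta\, e^{-KT/2}\big)\D_X(t)$.
\end{enumerate}
The constants $1/4$ and $1/2$ are the best ones valid for all $N$, in the following sense.
\begin{enumerate}
\item[(c)] Fix $N\geq4$, $\mu>0$, $\phi\equiv K$ and $\lambda_i=1$. There is $c>0$ such that, for all large $T$, some weights satisfying PE admit a solution with $\D_X(t)\geq\D_X(0)/2>0$ for all $t\leq cTe^{\kP KT}$. The same holds for ISC with $\kI$.
\end{enumerate}
\end{theorem}

The prefactors are not optimized, so the gain over \cite{ABR} concerns large $KT$. This is the regime that decides how fast the windows may grow.

\begin{corollary}\label{c-log}
Let $\mu$ be constant and $KT(t)=c\log t$ for large $t$. Then \eqref{e-1} reaches consensus under PE if $c<4$, and under ISC if $c<2$. For $\phi\equiv K$ and $\lambda_i=1$, consensus can fail under PE if $c\,\kP>1$, and under ISC if $c\,\kI>1$.
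\end{corollary}

Our main result concerns second-order systems, and it is exact for each $N$. We say that a positive non-increasing function $f$ is \emph{doubling} if $\inf_tf(2t)/f(t)>0$, and \emph{regular} if $\liminf_{t\to+\infty}f(2t)/f(t)>1/2$.

\begin{theorem}\label{t-2}
Let $\phi$ be non-increasing, $K=\phi(0)$, and
$$g(t):=\frac{\mu(t)}{T(t)}\,e^{-\kP KT(t)}.$$
Assume that $g$ is regular and that $\limsup_{t\to+\infty}KT(t)/\log t<1/2$.
\begin{enumerate}
\item[(a)] If $\int_0^{+\infty}g(r)\phi(r)\,dr=+\infty$, then under PE every solution of \eqref{e-2} flocks.
\item[(b)] If this integral is finite and $\phi$ is doubling, then in every dimension there are weights satisfying PE and a solution with $\inf_t\D_V(t)>0$.
\end{enumerate}
\end{theorem}

For constant $T,\mu$, part (a) is \cite[Theorem 2]{ABR}. As a new example, take the critical kernel $\phi(r)=K(1+r^2)^{-1/2}$, a constant $\mu$, and $KT(t)=c\log\log t$ for large $t$. Then PE guarantees flocking exactly when $c\,\kP\leq1$. For four agents this means $c\leq8$.

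Under ISC we have the following counterpart.

\begin{theorem}\label{t-3}
Let $\phi$ be non-increasing, $K=\phi(0)$, and $h:=\mu T^{-2}e^{-KT/2}$. If $h$ is regular and $\int_0^{+\infty}h(r)\phi(r)\,dr=+\infty$, then under ISC every solution of \eqref{e-2} flocks.

In particular, let $\phi(r)=K(1+r)^{-\beta}$ with $0<\beta<1$, let $\mu$ be constant and $KT(t)=c\log t$ for large $t$. Then ISC guarantees flocking if $\beta+c/2<1$. It does not if $\beta+c\,\kI>1$.
\end{theorem}

The proofs rest on the exponential barriers of \cite{ABR}, with two changes. First, the speed of our barriers is the fraction of agents still behind them, so that they slow down as links are served. Second, we launch a barrier at every time and average over the launching time: a schedule cannot be bad for all of them.

Section \ref{s-models} reduces both models to a scalar linear system. Section \ref{s-R} contains the barrier estimates. The theorems are proved in Section \ref{s-proofs}, and Section \ref{s-concl} lists open questions.

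\section{Models and general properties}\label{s-models}

Given a solution of \eqref{e-1} or \eqref{e-2}, set $a_{ij}(t)=\lambda_iM_{ij}\phi_{ij}/N$, with $\lambda_i=1$ for \eqref{e-2}. As in \cite{ABR}, we project on a unit vector $w$. The numbers $y_i=w\cdot x_i$, respectively $y_i=w\cdot v_i$, solve
\begin{equation}\label{e-lin}
\dot y_i=\sum_{j=1}^Na_{ij}(t)(y_j-y_i).
\end{equation}

We use the classical comparison principle: for a linear system with non-negative off-diagonal coefficients, a subsolution that starts below a supersolution stays below it. Hence $\min_iy_i$ is non-decreasing and $\max_iy_i$ is non-increasing. Since $w$ is arbitrary, the convex hulls of the $x_i$ in \eqref{e-1}, and of the $v_i$ in \eqref{e-2}, are nested. Their diameter is thus non-increasing, and if it tends to zero all agents have the same limit.

For \eqref{e-1}, let $\phi_{\min},\phi_{\max}$ be the extrema of $\phi$ on $[0,\D_X(0)]$ and define
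\begin{equation}\label{e-K}
(K_{\min},K):=\begin{cases}(\phi_{\min},\ \phi_{\max})&\text{for fixed scaling,}\\
(\phi_{\min}/\phi_{\max},\ \phi_{\max}/\phi_{\min})&\text{for normalized scaling.}\end{cases}
\end{equation}
Then
\begin{equation}\label{e-a}
\frac{K_{\min}}{N}M_{ij}\leq a_{ij}\leq\frac KN.
\end{equation}
For \eqref{e-2} with $\phi$ non-increasing, \eqref{e-a} holds with $K=\phi(0)$ and $K_{\min}=\phi(X)$ as long as $\D_X\leq X$.

\section{Dynamics on the real line}\label{s-R}

In this section $y$ solves \eqref{e-lin}, with measurable coefficients $0\leq a_{ij}\leq K/N$. We take a constant window length $T$ as the unit of time. To return to the original unit one replaces $K$ with $KT$; time integrals of the $a_{ij}$ are unchanged.

Fix $\nu>0$ and a horizon $t_*$. For \eqref{e-lin}, we call $(i,k)$ persistent if $\int_s^{s+1}a_{ik}\geq\nu$ whenever $[s,s+1]\subset[0,t_*]$, and we understand PE and ISC accordingly. Persistence forces $\nu\leq K/N$. We set
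$$\delta:=\frac{\nu}{1+K}<1,\qquad \|S\|:=\frac{\#S}{N}\quad\text{for }S\subset\{1,\dots,N\}.$$

\begin{lemma}\label{l-bar}
Let $y\geq0$, and let $y_i(s)\geq c>0$ for all $i\notin S$. Then $y_i(t)\geq c\,e^{-K\|S\|(t-s)}$ for all $i\notin S$ and $t\geq s$.
\end{lemma}
\begin{proof}
For $i\notin S$ we have $\dot y_i\geq\sum_{j\notin S}a_{ij}(y_j-y_i)-K\|S\|y_i$. The claimed lower bound solves the corresponding system of equalities.
\end{proof}

The next two lemmas describe the effect of a persistent link. In both, $y\geq0$, the link $(i,k)$ is persistent, and $[s,s+1]\subset[0,t_*]$.

\begin{lemma}\label{l-serv}
Let $b$ be positive, non-increasing and piecewise $C^1$, possibly with jumps. If $y_k\geq b$ on $[s,s+1]$, then $y_i(u)\geq\delta b(u)$ for some $u\in[s,s+1]$.
\end{lemma}
\begin{proof}
Otherwise $w=y_i/b$ stays below $\delta$. From $\dot y_i\geq a_{ik}y_k-Ky_i$ we get $\dot w\geq a_{ik}-K\delta$, and $w$ can only jump upward. Hence $w(s+1)\geq\nu-K\delta=\delta$, a contradiction.
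\end{proof}

\begin{lemma}\label{l-two}
Let $\theta\in[0,1]$ and $c>0$. Assume $y_k\geq c$ on $[s,s+\theta]$ and $y_i<\delta c$ on $[s,s+\theta)$. Let $S=\{j:y_j(s+\theta)<c\}$. Then $y_i(s+1)\geq\delta c\,e^{-K\|S\|(1-\theta)}$.
\end{lemma}
\begin{proof}
Let $b(t)=c\,e^{-K\|S\|(t-s-\theta)_+}$. By Lemma \ref{l-bar}, all agents outside $S$, including $k$, are above $b$ after time $s+\theta$. Lemma \ref{l-serv} gives $u$ with $y_i(u)\geq\delta b(u)$, and necessarily $u\geq s+\theta$. Now apply Lemma \ref{l-bar} from time $u$, with the set $S\setminus\{i\}$ and the level $\delta b(u)$.
\end{proof}

We now fix the terminology used in the proofs. Let $\D=\max_iy_i-\min_iy_i$. If $\D(0)>0$, an affine change gives $\min_iy_i(0)=0$ and $\max_iy_i(0)=1$, which we assume in all contraction estimates. Both $y^L:=y$ and $y^R:=1-y$ are non-negative solutions of \eqref{e-lin}. For $\sigma\in\{L,R\}$, agent $i$ is
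\begin{itemize}
\item \emph{on side $\sigma$} if $y_i^\sigma<1/2$;
\item \emph{deep on side $\sigma$} if $y_i^\sigma<\delta/2$.
\end{itemize}
By monotonicity of the extrema, $\D(t_*)>1-\gamma$ implies
\begin{equation}\label{e-keep}
\min_iy_i^\sigma(t)<\gamma\qquad\text{for both sides $\sigma$ and all }t\in[0,t_*].
\end{equation}

If $i$ is deep at time $s$, let $A_i(s)$ and $E_i(s)$ be the distances from $s$ to the left and right endpoints of the maximal interval containing $s$ on which $i$ is deep. Set
$$\varrho_i(s):=\min\big\{E_i(s),\ \max\{\tfrac12,\,1-A_i(s)\}\big\}.$$

\begin{lemma}\label{l-avg}
Let $U$ be a union of maximal intervals on which $i$ is deep, and let $J$ be a bounded interval. Then $\int_{J\cap U}\varrho_i\leq\frac12|J\cap U|+\frac14$.
\end{lemma}
\begin{proof}
Take a maximal interval of length $\ell$ contained in $J$. If $\ell\leq1$, it contributes at most $\ell^2/2\leq\ell/2$. If $\ell>1$, its first half unit of time contributes at most $3/8$, its last half unit at most $1/8$, and $\varrho_i\leq1/2$ in between. The total is again at most $\ell/2$. At most two other maximal intervals meet $J$, and on each of them $\int(\varrho_i-\frac12)_+\leq\frac18$.
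\end{proof}

\section{Proof of main results}\label{s-proofs}

We first prove the estimates of Theorem \ref{t-1}, then the sufficient conditions for flocking. All the negative statements are proved in Section \ref{s-sharp}.

\subsection{Proof of Theorem \ref{t-1}(a)--(b) in $\R$}

We keep the setting of Section \ref{s-R}.

\begin{proposition}\label{p-PE}
Under PE with $t_*=\lceil K\rceil+2$, it holds $\D(t_*)\leq1-\frac13\delta^Ne^{-K/4}$.
\end{proposition}
\begin{proof}
Let $n=\lceil K\rceil$, $H=\frac14+\frac1{8n}$ and $\gamma=\frac12\delta^Ne^{-KH}$. Since $\gamma\geq\frac13\delta^Ne^{-K/4}$, it suffices to exclude \eqref{e-keep}. Assume that it holds. Then each side has a deep agent at each time in $[0,t_*]$.

\emph{Step 1: barriers.} Fix a side $\sigma$ and $s\in[0,t_*-1]$. At time $s$, let $b=1/2$ and let $S$ be the set of agents on side $\sigma$. Let $b$ evolve by $\dot b=-K\|S\|b$. Whenever some $i\in S$ satisfies $y_i^\sigma\geq\delta b$, remove it from $S$ and replace $b$ with $\delta b$. Several removals may occur at the same instant, including at time $s$, and we take $b$ and $S$ right-continuous. By Lemma \ref{l-bar}, $y_j^\sigma\geq b$ for $j\notin S$. The agents in $S$ satisfy $y_i^\sigma<\delta b$, so they are deep.

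Let $r_i^\sigma(s)$ be the time that $i$ spends in $S$. It vanishes unless $i$ is deep on side $\sigma$ at time $s$, and in that case $r_i^\sigma(s)\leq E_i(s)$. For $0\leq u\leq\min\{s,1\}$ we claim that
\begin{equation}\label{e-claim}
\begin{gathered}
\text{if, throughout $[s-u,s]$, agent $i$ is deep on side $\sigma$ and}\\
\text{an agent $k$ is deep on the other side, then } r_i^\sigma(s)\leq1-u.
\end{gathered}
\end{equation}
Indeed, extend $b$ by $1/2$ before time $s$. Then $y_k^\sigma\geq b$ on $[s-u,s-u+1]$. By Lemma \ref{l-serv}, $y_i^\sigma\geq\delta b$ at some time in this interval. This time cannot precede $s$, because $i$ is deep on $[s-u,s]$. So $i$ has left $S$ by then.

Taking $u=0$ shows that $S$ is empty at time $s+1$. Hence
$$\gamma>b(s+1)\geq\tfrac12\delta^N\exp\Big(-\frac KN\sum_ir_i^\sigma(s)\Big),$$
that is,
\begin{equation}\label{e-R}
\frac1N\sum_ir_i^\sigma(s)>H>\frac14\qquad\text{for both sides and all }s\in[0,t_*-1].
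\end{equation}
We write $r_i=r_i^L+r_i^R$. At most one of the two terms is nonzero.

\emph{Step 2: for each $s_0\in[0,t_*-\frac32]$, each side has an agent that is deep throughout $[s_0,s_0+\frac12]$.} To shorten the notation, measure time from $s_0$. One side, say $L$, has at most $N/2$ deep agents at time $0$. By \eqref{e-R}, one of them has $r_i^L(0)>1/2$, which proves the statement for $L$.

Let $\theta>0$ be the largest value of $E_i(0)$ among the agents deep on side $R$, and suppose that $\theta\leq1/2$. Each side has an agent that is deep throughout $[0,\theta)$. Let $u_i$ be the last time in $[0,\theta]$ at which $i$ is not deep, with $u_i=0$ if there is none. Then $r_i^R(0)\leq u_i$. For $s\in[0,\theta)$, the bound $r_i\leq E_i$ and \eqref{e-claim} give
$$r_i(s)\leq f_i(s):=\begin{cases}u_i-s&\text{if }s<u_i,\\ 1+u_i-s&\text{if }s\geq u_i.\end{cases}$$
A direct computation gives $\int_0^\theta f_i+(1-\theta)u_i=\theta-\theta^2/2$, whatever the value of $u_i$. Averaging over $i$ and using \eqref{e-R}, we get
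$$\frac\theta2+\frac{1-\theta}4<\theta-\frac{\theta^2}2.$$
This reads $(1-\theta)(1-2\theta)<0$, which is false for $\theta\leq1/2$.

\emph{Step 3: averaging.} Let $s\in[1,n+1]$. By Step 2 with $s_0=s-\frac12$ and by \eqref{e-claim}, each deep agent satisfies $r_i(s)\leq\varrho_i(s)$. By \eqref{e-R}, it follows that $\frac1N\sum_{i\text{ deep}}\varrho_i(s)>2H$. We integrate over $[1,n+1]$ and use Lemma \ref{l-avg} to find $2Hn<\frac n2+\frac14$. This contradicts the definition of $H$.
\end{proof}

Under ISC the estimate is linear in $\delta$. This is needed for flocking, and it requires barriers without jumps.

\begin{proposition}\label{p-ISC}
Under ISC with $t_*=2N+2$, it holds $\D(t_*)\leq1-\frac12\delta e^{-K/2}$.
\end{proposition}
\begin{proof}
Assume \eqref{e-keep} with $\gamma=\frac12\delta e^{-K/2}$. Let $\mathcal N_i$ be the set of all $k$ such that $(i,k)$ is persistent. Any two of these sets intersect. Let $p^\sigma(s)$ be the fraction of agents on side $\sigma$ at time $s$.

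\emph{Step 1: one side is always a minority.} Let $\theta^\sigma(s)$ be the supremum of the $\theta\geq0$ such that some whole set $\mathcal N_i$ is on side $\sigma$ throughout $[s,s+\theta]$. It is zero if there is no such $\theta$. Write $\theta=\theta^\sigma(s)$, assume $s+\theta+1\leq t_*$, and let $P$ be the set of agents that are on side $\sigma$ throughout $[s,s+\theta]$. We claim that
\begin{equation}\label{e-P}
p^\sigma(s)\,\theta+\|P\|>\tfrac12 .
\end{equation}

Let $S_0$ be the set of agents on side $\sigma$ at time $s$. Each $k\notin P$ has $y_k^\sigma(u)\geq1/2$ for some $u\in[s,s+\theta]$. Apply Lemma \ref{l-bar} with $S_0$ before $u$ and with $S_0\setminus\{k\}$ after $u$. This gives $y^\sigma_k(s+\theta)\geq c:=\frac12e^{-Kp^\sigma(s)\theta}$. By continuity and the maximality of $\theta$, each $\mathcal N_i$ contains some $k\notin P$. Lemma \ref{l-two}, applied on $[s+\theta,s+\theta+1]$ with parameter $0$, then gives $y_i^\sigma(s+\theta+1)\geq\delta ce^{-K\|P\|}$ for all $i$. With \eqref{e-keep}, this proves \eqref{e-P}.

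Since the sets $\mathcal N_i$ intersect, one of $\theta^L(s),\theta^R(s)$ is zero. By \eqref{e-P}, for each $s\in[0,t_*-1]$ either $p^L(s)>1/2$ or $p^R(s)>1/2$. These two conditions define disjoint relatively open sets of times, so one of them holds on the whole interval. By symmetry we assume
$$p:=p^L<\tfrac12\qquad\text{on }[0,t_*-1].$$
By \eqref{e-P}, $\theta^L>0$ on this interval.

\emph{Step 2: agents that remain deep for a whole window.} For $\bar p\in[\frac13,\frac12)$ define
$$\vartheta:=\frac1{2\bar p}-1\in\big(0,\tfrac12\big],\qquad
\zeta:=(1-\bar p)(1-\vartheta)=\frac12-\frac{\vartheta^2}{1+\vartheta}.$$
We claim that, if $s\leq2N$ and $p(s)\leq\bar p$, then
\begin{equation}\label{e-old}
j\text{ deep on side $R$ throughout }[s,s+1]\ \Longrightarrow\ y_j^R(s+1)\geq\tfrac\delta2e^{-K\zeta}.
\end{equation}

Let $\theta=\min\{\theta^L(s),1\}$. Some $\mathcal N_i$ is on side $L$ throughout $[s,s+\theta)$. Choose $k\in\mathcal N_i\cap\mathcal N_j$, and apply Lemma \ref{l-two} to $y^R$ and the link $(j,k)$, with $c=1/2$:
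$$y_j^R(s+1)\geq\tfrac\delta2\exp\big(-Kp^R(s+\theta)(1-\theta)\big).$$
This is enough if $\theta=1$. If $\theta<1$, then \eqref{e-P} and $\|P\|\leq\bar p$ give $\theta>\vartheta$ and $p^R(s+\theta)\leq1-\|P\|<\frac12+\bar p\theta$. The function $(\frac12+\bar p\theta)(1-\theta)$ is decreasing for $\theta\geq0$ and equals $\zeta$ at $\theta=\vartheta$. So \eqref{e-old} holds.

\emph{Step 3: barriers.} For each $s\geq0$ define $z_s$ on $[s,+\infty)$ by
$$z_s(s)=0,\qquad\dot z_s(t)=\|S_s(t)\|,\qquad S_s(t):=\big\{j:y_j^R(t)<\tfrac\delta2e^{-Kz_s(t)}\big\},$$
where $\dot z_s$ is the right derivative. To construct it, keep the slope constant until an agent of $S_s$ reaches the barrier, and repeat. By Lemma \ref{l-bar} no agent enters $S_s$. Hence $S_s(t)$ is non-increasing, and $z_s$ is concave and piecewise affine. By construction, two of these functions that agree at some time agree afterwards. Therefore
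\begin{equation}\label{e-order}
z_{s'}(t)\geq z_s(t)\quad\text{and}\quad S_{s'}(t)\subset S_s(t)\qquad\text{for }s'\leq s\leq t.
\end{equation}

Now let $s\in[1,2N]$ be such that $p\leq\bar p$ on $[s-1,s]$. Let $r_j$ be the time that $j$ spends in $S_s$ during $[s,s+1]$. By \eqref{e-old} and $\zeta<1/2$, an agent with $y_j^R(s+1)<\gamma$ is not in $S_s(s+1)$. Such an agent exists, so
\begin{equation}\label{e-sum}
\frac1N\sum_jr_j=z_s(s+1)>\frac12.
\end{equation}
Define $0<\tau<\rho<1$ by $z_s(s+\tau)=\zeta$ and $z_s(s+\rho)=1/2$.

Let $v\in[\tau,1]$ and $r_j>v$. Then $j$ is deep on $[s,s+v]$ and $y_j^R(s+v)<\frac\delta2e^{-K\zeta}$. By \eqref{e-old}, applied at $s':=s+v-1$, agent $j$ is not deep throughout $[s',s]$. This has two consequences. The first is that, for every $j$ deep on side $R$ at time $s$,
\begin{equation}\label{e-rj}
r_j\leq\min\big\{E_j(s),\max\{\tau,1-A_j(s)\}\big\}.
\end{equation}
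The second is that $S_{s'}(s)$ contains no agent with $r_j>v$. Set $\hat r_j=\min\{r_j,\rho\}$. By \eqref{e-order},
$$\frac1N\sum_j\hat r_j=z_s(s+\rho)\leq z_{s'}(s+\rho)\leq(1-v)+\frac1N\sum_{r_j\leq v}\hat r_j .$$
Thus $\frac1N\sum_{\hat r_j>v}\hat r_j\leq1-v$ for all $v\in[\tau,1]$. Multiply by $\tau/v^2$ and integrate over $[\tau,1]$:
$$\frac{\vartheta^2}{1+\vartheta}=\frac12-\zeta=\frac1N\sum_j(\hat r_j-\tau)_+\leq\psi(\tau):=1-\tau+\tau\log\tau .$$
On the other hand, since $\vartheta\leq1/2$,
$$\psi(1-\vartheta)=\sum_{k\geq2}\frac{\vartheta^k}{k(k-1)}\leq4\psi(\tfrac12)\,\vartheta^2=2(1-\log2)\,\vartheta^2<\frac23\vartheta^2\leq\frac{\vartheta^2}{1+\vartheta}.$$
As $\psi$ is decreasing on $(0,1]$, we conclude that
\begin{equation}\label{e-tau}
\tau<1-\vartheta .
\end{equation}

\emph{Step 4: conclusion.} There are two cases.
\begin{itemize}
\item Suppose $p(s)>1/3$ for some $s\in[N,2N]$. As long as $[s-1,s]$ contains a time at which $p$ is larger, replace $s$ with that time. Each replacement raises $p$ by at least $1/N$, so there are fewer than $N/6$ of them. We end with $s\in[1,2N]$ to which Step 3 applies with $\bar p=p(s)$. Since $\dot z_s\leq1-\bar p$, inequality \eqref{e-tau} gives $\zeta\leq(1-\bar p)\tau<\zeta$, a contradiction.
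\item Suppose $p\leq1/3$ on $[N,2N]$. Step 3 applies to each $s\in J=[N+1,2N]$ with $\bar p=1/3$, and it gives $\tau<1/2$. By \eqref{e-sum} and \eqref{e-rj}, the sum of $\varrho_j(s)/N$ over the agents deep on side $R$ exceeds $1/2$. There are at most $N-1$ such agents at any time. Lemma \ref{l-avg} then gives
$$\frac{|J|}2<\Big(1-\frac1N\Big)\frac{|J|}2+\frac14 .$$
As $|J|=N-1$, this means $\frac{N-1}{2N}<\frac14$, which is false for $N\geq2$.
\end{itemize}
\end{proof}

\subsection{Proof of Theorem \ref{t-1}(a)--(b) in $\R^d$}

Start at time $t$ and take $T$ as the unit of time. By \eqref{e-a}, Propositions \ref{p-PE} and \ref{p-ISC} apply to every projection $y_i=w\cdot x_i$, with $KT$ in place of $K$ and $\nu=\mu K_{\min}/N$. The constants do not depend on $w$, and $\D_X$ is the largest of the projected diameters. This proves (a) and (b).

When $T$ and $\mu$ vary, we work on the blocks $B_n=[2^n,2^{n+1}]$. By (H3), a persistent link delivers a service of at least $\mu_n:=\mu(2^{n+1})$ on each interval of length $T_n:=T(2^{n+1})$ inside $B_n$. So the estimates hold inside $B_n$ with these constants.

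In the setting of Corollary \ref{c-log}, iterating (a) or (b) over $B_n$ multiplies $\D_X$ by at most $\exp(-n^{-C}2^{(1-c\eta)n})$ for large $n$. Here $C$ is a constant, $\eta=1/4$ under PE and $\eta=1/2$ under ISC. This proves the positive part of the corollary.

\subsection{Proof of flocking in Theorems \ref{t-2} and \ref{t-3}}

When the agents are far apart, the effective service $\nu$ is small. In this regime we obtain the exponent $\kP$ for each $N$, with no polynomial loss. We return to the setting of Section \ref{s-R}.

\begin{proposition}\label{p-weak}
Under PE with $t_*=2$, it holds
$$\D(2)\leq1-\min\Big\{\frac\nu4e^{-\kP K},\ \frac1{4N}e^{-2K}\Big\}.$$
\end{proposition}
\begin{proof}
By symmetry, assume that the set $P$ of agents on side $L$ at time $0$ has $n\leq\lfloor N/2\rfloor$ elements. By Lemma \ref{l-bar}, $y_j\geq\frac12e^{-K}$ on $[0,2]$ for $j\notin P$. Let $k$ maximize $y_k(2)$. If $y_k\leq1/2$ at some time in $[0,2]$, Lemma \ref{l-bar} gives $y_k^R(2)\geq\frac12e^{-2K}$ and we are done. So assume $y_k>1/2$ on $[0,2]$. It remains to bound $y_i(2)$ from below for $i\in P$.

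\emph{Step 1: a subsolution.} For $i\in P$ choose $0\leq\alpha_i\leq1\leq\beta_i\leq2$ with $\int_{\alpha_i}^1a_{ik}=\int_1^{\beta_i}a_{ik}=\nu$. Let $q=\min\{\frac14,\frac{e^{-K}}{4N\nu}\}$ and solve
$$\dot w_i=\sum_{j\in P}a_{ij}(w_j-w_i)+q\,a_{ik}\mathbf 1_{[\alpha_i,\beta_i]},\qquad w_i(0)=0,\qquad i\in P.$$
We have $0\leq w_i\leq2nq\nu\leq\frac14e^{-K}$. Hence $\sum_{j\notin P}a_{ij}(y_j-w_i)\geq a_{ik}/4$. So $w$ is a subsolution of the system solved by $(y_i)_{i\in P}$, and $y_i\geq w_i$.

\emph{Step 2: decomposition into impulses.} For $\xi\in(0,\nu)$, let $u_i$ and $u_i'$ be the first times $t$ at which $\int_{\alpha_i}^ta_{ik}$ equals $\xi$ and $\xi+\nu$. By persistence,
$$u_i\leq1\leq u_i'\leq u_i+1 .$$
Let $w^\xi$ start from zero and solve the homogeneous system on $P$, except that $w_i^\xi$ jumps up by $1$ at the times $u_i$ and $u_i'$. Duhamel's formula and the change of variable $d\xi=a_{ik}\,dt$ give
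$$w(2)=q\int_0^\nu w^\xi(2)\,d\xi .$$

\emph{Step 3: choice of the launching time.} Fix $\xi$ and label $P$ so that $u_1\leq\dots\leq u_n$. Given $l$, select the jump at $u_j$ for $j\geq l$ and the jump at $u_j'$ for $j<l$. None of them precedes $u_l$. Starting from level $1$ at time $u_l$, apply Lemma \ref{l-bar} between consecutive selected jumps. The set $S$ consists of the agents of $P$ whose selected jump is still to come. The other jumps only increase $w^\xi$. We obtain
$$\min_{i\in P}w_i^\xi(2)\geq e^{-KR_l/N},\qquad R_l:=\sum_{j>l}(u_j-u_l)+\sum_{j<l}(u_j'-u_l).$$
Each pair $l<j$ contributes $(u_j-u_l)+(u_l'-u_j)\leq1$ to $\sum_lR_l$. Hence some $R_l$ is at most $(n-1)/2\leq N\kP$. Therefore $y_i(2)\geq q\nu e^{-\kP K}$ for all $i\in P$, which proves the statement.
\end{proof}

The passage from velocities to positions is a discrete, time-weighted version of the argument of Ha and Liu \cite{HL}.

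\begin{lemma}\label{l-flock}
Let $\phi$ be non-increasing, let $f$ be regular, and assume $\int_0^{+\infty}f\phi=+\infty$. Consider a solution of \eqref{e-2}. Suppose there are $c>0$ and $n_0$ such that, whenever $n\geq n_0$ and $\D_X\leq X$ on $B_n$,
\begin{equation}\label{e-dyad}
\D_V(2^{n+1})\leq\max\big\{\tfrac14,\ 1-c\,2^nf(2^n)\phi(X)\big\}\,\D_V(2^n).
\end{equation}
Then the solution flocks.
\end{lemma}
\begin{proof}
Since $f$ is regular, there are $a\in(0,1)$ and $c_1>0$ such that
\begin{equation}\label{e-reg}
f(\lambda r)\geq c_1\lambda^{-a}f(r)\qquad\text{for all }\lambda\geq1,\ r\geq0.
\end{equation}
Set $V_{n_0}=\max\{1,\D_V(2^{n_0})\}$, $X_{n_0}=\D_X(2^{n_0})+2^{n_0}V_{n_0}$, and
$$X_{n+1}=X_n+2^nV_n,\qquad V_{n+1}=\max\big\{\tfrac14,\ 1-c\,2^nf(2^n)\phi(X_{n+1})\big\}V_n .$$
By induction, $\D_V\leq V_n$ and $\D_X\leq X_{n+1}$ on $B_n$. We show that the numbers $Q_n:=2^nV_n\,(f\phi)(X_{n+1})$ are summable.

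Let $G$ be the set of all $n$ with $V_{n+1}>V_n/4$. Since $2^n\leq X_{n+1}V_{n_0}/V_n$, inequality \eqref{e-reg} gives a constant $c_2>0$ with $V_n-V_{n+1}\geq c_2V_n^aQ_n$ for $n\in G$. Hence
$$c_2\sum_{n\in G}Q_n\leq\int_0^{V_{n_0}}v^{-a}\,dv<+\infty .$$
Moreover $Q_{n+1}\leq2Q_n$ for $n\in G$, and $Q_{n+1}\leq Q_n/2$ for $n\notin G$. So each partial sum $\Sigma$ of the $Q_n$ satisfies $\Sigma\leq Q_{n_0}+2\sum_GQ_n+\Sigma/2$. This proves summability.

Finally, $2^nV_n\leq2X_n$, so that $X_{n+1}\leq3X_n$ and $Q_n\geq\int_{X_n}^{X_{n+1}}(f\phi)(3r)\,dr$. As $f\phi$ is not integrable, the sequence $X_n$ is bounded. Then $\D_X$ is bounded and $2^nV_n\to0$.
\end{proof}

We can now prove Theorem \ref{t-2}(a). Let $n$ be large and $\D_X\leq X$ on $B_n$. The block $B_n$ contains at least $2^n/(4T_n)$ consecutive intervals of length $2T_n$. On each of them, apply Proposition \ref{p-weak} to the projections of the velocities, with $KT_n$ in place of $K$ and $\nu=\mu_n\phi(X)/N$. This gives
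$$\D_V(2^{n+1})\leq\exp\Big(-\frac{2^n}{16N}\min\Big\{g(2^{n+1})\phi(X),\ \frac{e^{-2KT_n}}{T_n}\Big\}\Big)\D_V(2^n).$$
The hypothesis on $T$ implies $2^ne^{-2KT_n}/T_n\to+\infty$. Also $g(2^{n+1})\geq g(2^n)/2$ for large $n$, and $e^{-x}\leq\max\{\frac14,1-\frac x2\}$ for $x\geq0$. Thus \eqref{e-dyad} holds with $f=g$, and Lemma \ref{l-flock} applies.

For Theorem \ref{t-3}, inequality \eqref{e-reg} for $h$ implies $T(t)=O(\log t)$. So, for large $n$, Proposition \ref{p-ISC} can be applied at least $2^n/((4N+4)T_n)$ times in $B_n$. Each application multiplies $\D_V$ by at most
$$1-\frac{\mu_n\phi(X)}{2N(1+KT_n)}\,e^{-KT_n/2}.$$
Since $1+KT_n\leq(K+1/T(0))T_n$, this gives \eqref{e-dyad} with $f=h$, hence flocking. In the particular case of the statement, $h(t)$ is a multiple of $t^{-c/2}(\log t)^{-2}$ for large $t$. If $\beta+c/2<1$, then $h$ is regular and $h\phi$ is not integrable.

\subsection{Proof of sharpness}\label{s-sharp}

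It suffices to give examples on a line. As in the counterexample of Moreau \cite{Moreau}, a perturbed agent is given time to recover before anyone listens to it. Here the agents of a group do so in turn, in a relay.

\paragraph{The relay.}
Split the agents into two groups. For PE, let $N\geq4$, take sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, and set $\kappa=\kP$. For ISC, let $N\geq3$, take sizes $N-1$ and $1$, and set $\kappa=\kI$; while the relay runs, the single agent listens to nobody. Each group of size $m\geq2$ satisfies $\frac{m-1}{2N}\geq\kappa$ and runs the following schedule.

Assume $T(t)=O(\log t)$. Fix $\ell\geq\mu(0)$ and a large power of two $s_0$, and assume $T(s_0/2)\geq2(N+1)\ell+2$. Define the slots $I_n=[s_n,s_{n+1})$ by
$$s_{n+1}=s_n+\frac{T(t_n/2)-2\ell}{m},$$
where $t_n$ is the largest power of two not exceeding $s_n$. Each slot has length at least $2\ell$. Label the agents of the group by the integers modulo $m$, and give them all the same value at time $s_0$. During $I_n$, rank them from oldest to youngest as $n-m+1,\dots,n$. The rules are:
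\begin{itemize}
\item each agent listens only to the older agents of its group, with coefficients $a_{ij}=\omega_n$, where $\frac KN(1-1/T(t_n))\leq\omega_n\leq\frac KN$;
\item as an exception, during $[s_n,s_n+\ell]$ agent $n$ listens only to the other group.
\end{itemize}
On $[0,s_0]$ all weights equal $1$, and the solution is extended backward from $s_0$.

Suppose that
\begin{equation}\label{e-served}
\int_{s_n}^{s_n+2\ell}M_{nj}\geq\mu(t_n/2)\qquad\text{for all $n\geq0$ and all agents }j.
\end{equation}
Then every link $(i,j)$ with $i$ in the group is persistent. Indeed, a window starting at $t\leq s_0-\ell$ contains $[t,t+\mu(t)]\subset[0,s_0]$. For $t>s_0-\ell$, let $n$ be the first index with $s_n\geq t$. If $s_0$ is large, then $t_k/2\leq t$ for all $k\leq n+m-1$. Hence $s_{n+m-1}+2\ell\leq t+T(t)$. The window therefore contains $[s_k,s_k+2\ell]$ for $m$ consecutive values of $k$, each with $\mu(t_k/2)\geq\mu(t)$. So \eqref{e-served} yields PE, or ISC with the single agent as common neighbour.

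We now compute the drift of a group. For $k\geq0$ let $W_k=y_k-y_{k-1}$ on $[s_k,s_{k+m-1}]$, and let $W_k=0$ for $k<0$. Subtracting the equations of two consecutive agents gives, after time $s_k+\ell$,
\begin{equation}\label{e-gap}
\dot W_k=-(m-1-j)\,\omega_{k+j}W_k\qquad\text{on }I_{k+j},\quad 0\leq j\leq m-2 .
\end{equation}
Let $\bar y(t)$ be the value of the oldest agent. It is constant on each slot, and at time $s_{k+m-1}$ it jumps by $W_k(s_{k+m-1})$. We have $\omega_n|I_n|\geq\frac K{Nm}(T(t_n/2)-2\ell-1)$, and the factors $m-1-j$ add up to $m(m-1)/2$. Hence
\begin{equation}\label{e-jump}
|W_k(s_{k+m-1})|\leq C\,|W_k(s_k+\ell)|\,e^{-\kappa KT(t_k/2)},
\end{equation}
where $C$ depends only on $K$ and $\ell$. From now on, constants $C$ do not depend on $s_0$. Note also that at most $C2^j/T(2^{j-1})$ indices $k$ have $t_k=2^j$.

\paragraph{First-order systems.}
Let $\phi\equiv K$, $\lambda_i=1$, $\ell=\mu$ and $\omega_n=K/N$, with all active weights equal to $1$. Then \eqref{e-served} holds. Start the two groups from $0$ and $1$ at time $s_0$, so that $|W_k|\leq1$.

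If $T$ is constant and large, then in a time $t$ the function $\bar y$ of each group jumps at most $Ct/T$ times. Each jump is at most $Ce^{-\kappa KT}$, with $C$ independent of $T$. Moving the origin of time to $s_0$ proves Theorem \ref{t-1}(c).

If $KT(t)=c\log t$ with $c\kappa>1$, the jumps add up to at most $C\sum_{2^j\geq s_0}2^{j(1-c\kappa)}$. This is less than $1/4$ for large $s_0$, which completes the proof of Corollary \ref{c-log}.

\paragraph{Second-order systems.}
Here each group must also stay concentrated in space, so that its internal interactions remain close to $\phi(0)$.

\begin{proposition}\label{p-counter}
Let $\phi$ be non-increasing, $K=\phi(0)$, and let $N,\kappa$ be as in the relay. Assume that $\phi$ and $\mu$ are doubling, that $T(t)\to+\infty$ with $T(t)=O(\log t)$, that $\mu(t)\phi(t)=O(t^{-\alpha})$ for some $\alpha>0$, and that
\begin{equation}\label{e-fin}
\int_0^{+\infty}\frac{\mu}{T}\,e^{-\kappa KT}\phi<+\infty .
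\end{equation}
Then there are weights satisfying PE, respectively ISC, and a solution of \eqref{e-2} with $\D_V\geq1/2$ at all times.
\end{proposition}
\begin{proof}
We prescribe the velocities, then the positions, and finally the weights. The constants $B$ and $\ell$ are fixed in Step 3, and $s_0$ is chosen last. The symbol $o(1)$ refers to $s_0\to+\infty$, uniformly in $n$ and $t$.

\emph{Step 1: velocities.} The groups have velocities $0$ and $1$ at time $s_0$. We describe the first group; the second, if it runs a relay, is treated in the same way through $1-v$. Run the relay with $y=v$ and $\omega_n=\frac KN(1-1/T(t_n))$. On $[s_n,s_n+\ell]$, prescribe $v_n$ by requiring that $W_n$ be affine with final value
$$W_n(s_n+\ell)=\varepsilon_n:=B\mu(t_n)\phi(t_n).$$
This defines the velocities for all $t\geq s_0$, independently of the positions.

The slots are long when $s_0$ is large, and $\mu\phi$ is doubling. So \eqref{e-gap} shows that, for $n-m<k<n$, the gap $W_k$ is $o(1)\varepsilon_n$ from time $s_n$ on. In particular,
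$$W_n(s_n)=-\sum_{n-m<k<n}W_k(s_n)=o(1)\varepsilon_n,$$
and $\dot v_{n-1}=o(1)\varepsilon_n$ on $I_n$. Hence
\begin{equation}\label{e-force}
\dot v_n=(1+o(1))\,\varepsilon_n/\ell\qquad\text{on }[s_n,s_n+\ell].
\end{equation}
We also have $|v_i-\bar y|\leq C\varepsilon_n$ on $I_n$ for each $i$ in the group. By \eqref{e-jump}, the total variation of $\bar y$ is at most $C$ times the integral \eqref{e-fin} restricted to $[s_0/4,+\infty)$. So the velocities of the two groups stay within $o(1)$ of $0$ and $1$.

\emph{Step 2: positions.} Let $J_n=\int_{s_n}^{s_{n+m}}(v_n-\bar y)\,dt$. Then $|J_n|\leq C\varepsilon_n\log t_n\leq Ct_n^{-\alpha/2}$. The integrand is a sum of gaps, and each gap is determined by its prescription and by \eqref{e-gap}. Hence, for $n\geq m$, the number $J_n$ is a fixed function of $(t_{n-m},\dots,t_{n+m})$. The sequence $t_n$ is constant between powers of two. So $J_{n+1}=J_n$, except for at most $C$ indices $n$ for each value of $t_n$.

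Take two agents $i,i+1$ of the group and times $t'\geq t\geq s_0$. Up to boundary terms of size $Ct^{-\alpha/2}$, the integral $\int_t^{t'}(v_{i+1}-v_i)$ is a sum of terms $J_{n+1}-J_n$ with $n\equiv i$ modulo $m$ and $s_n\geq t$. Summing over the powers of two gives
$$\Big|\int_t^{t'}(v_{i+1}-v_i)\Big|\leq Ct^{-\alpha/2}.$$
Thus the relative positions inside a group converge. Choose them at time $s_0$ so that their limits are zero. Then $|x_i(t)-x_j(t)|\leq Ct^{-\alpha/2}$ inside each group, for $t\geq s_0$. At time $s_0$, place one agent of the first group at $0$ and one of the second at $s_0$. The distance between agents of different groups is then $(1+o(1))t$.

\emph{Step 3: weights.} On the active links inside a group, set $M_{ij}=N\omega_n/\phi_{ij}$. Since $\phi$ is Lipschitz and $T(t)=O(\log t)$, for large $s_0$ we have
$$K\geq\phi_{ij}\geq K-Ct^{-\alpha/2}\geq N\omega_n\geq K/2 .$$
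So $M_{ij}\in[\frac12,1]$, and these links satisfy \eqref{e-served} if $\ell\geq2\mu(0)$.

On $[s_n,s_n+\ell]$, let $F=\frac1N\sum_j\phi_{nj}(v_j-v_n)$, where $j$ runs over the other group. By the doubling property, $\phi(t_n)/C_0\leq F\leq C_0\phi(t_n)$ for large $s_0$, where $C_0$ depends only on $N$ and $\phi$. Give all the links from $n$ to the other group the weight $\dot v_n/F$. By \eqref{e-force}, this weight lies between $B\mu(t_n)/(2C_0\ell)$ and $2C_0B\mu(0)/\ell$.

Choose $B$ such that $B\mu(t)\geq2C_0\mu(t/2)$ for all $t$, and then $\ell\geq\max\{2,2C_0B\}\,\mu(0)$. All weights then lie in $[0,1]$, condition \eqref{e-served} holds, and $(x,v)$ solves \eqref{e-2}.
\end{proof}

The last statement of Theorem \ref{t-3} follows with $\alpha=\beta$. Indeed, $\beta+c\,\kI>1$ forces $N\geq3$ and implies \eqref{e-fin}.

We finally prove Theorem \ref{t-2}(b). There are two cases.
\begin{itemize}
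\item Let $N\geq4$ and let $T$ be unbounded. Since $\mu(2t)/\mu(t)\geq g(2t)/g(t)$, the function $\mu$ is doubling. Since $g\phi$ is non-increasing and integrable, it is $O(1/t)$. The bound on $T$ then gives $\mu\phi=O(t^{-1/2})$. So Proposition \ref{p-counter} applies.
\item Let $N\leq3$ or let $T$ be bounded. Then $\mu\phi/T$ is integrable. Give all off-diagonal links the same weight $M$, equal to $1$ up to a large time $s_0$ and to $\mu(t/2)/T(t/2)$ afterwards. We have $M\geq\mu(t)/T(t)$ on $[0,2t]$, and $T(t)\leq t$ for large $t$. So PE holds if $s_0$ is large. At time $s_0$, put one agent at $s_0$ with velocity $1$, and all the others at rest at $0$. Their distance $X$ and relative velocity $V$ satisfy $\dot X=V$ and $\dot V=-M\phi(X)V$. As long as $V\geq1/2$ we have $X\geq t/2$, hence
$$V\geq1-\int_{s_0}^{+\infty}M(t)\phi(t/2)\,dt>\frac12$$
for large $s_0$. Thus $V$ never reaches $1/2$.
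\end{itemize}

\section{Conclusions and future directions}\label{s-concl}

Long windows slow down consensus by the factor $e^{-KT/4}$ under PE and $e^{-KT/2}$ under ISC, and no better constants hold for all $N$. For flocking under PE, Theorem \ref{t-2} identifies the minimum level of service for each $N$, for regular profiles with $\limsup KT(t)/\log t<1/2$ and doubling interactions.

Three questions remain open. For a given $N$, the exact first-order exponent is only located in $[\kP,\frac14]$ under PE and in $[\kI,\frac12]$ under ISC. We do not know how far the bound on $T$ and the doubling hypothesis in Theorem \ref{t-2} can be relaxed. Finally, Proposition \ref{p-ISC} uses a common neighbour that does not depend on time, as in \cite{ABR}, and does not cover the time-dependent version of ISC considered in \cite{ABR2}.

\begin{thebibliography}{99}
\bibitem{ABR} F. Ancona, M. Bentaibi, F. Rossi, Consensus and flocking under communication failure, arXiv preprint, July 2024.
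\bibitem{ABR2} F. Ancona, M. Bentaibi, F. Rossi, Exponential convergence of multiagent systems with lack of connection, arXiv:2510.11334.
\bibitem{BCGR} M. Bentaibi, L. Caravenna, J.-P. A. Gauthier, F. Rossi, Consensus in multiagent systems under communication failure, arXiv:2410.10486.
\bibitem{BPS} B. Bonnet, N. Pouradier Duteil, M. Sigalotti, Consensus formation in first-order graphon models with time-varying topologies, arXiv:2111.03900.
\bibitem{BS} B. Bonnet-Weill, M. Sigalotti, Exponential consensus formation in time-varying multiagent systems via compactification methods, arXiv:2406.03286.
\bibitem{CCP1} C. Cicolani, E. Continelli, C. Pignotti, First and second-order Cucker-Smale models with non-universal interaction, time delay and communication failures, arXiv:2407.06647.
\bibitem{CCP2} C. Cicolani, E. Continelli, C. Pignotti, Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs, arXiv:2608.27263.
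\bibitem{CS} F. Cucker, S. Smale, Emergent behavior in flocks, \emph{IEEE Trans. Automat. Control} 52 (2007), 852--862.
\bibitem{DHJK} J.-G. Dong, S.-Y. Ha, J. Jung, D. Kim, On the stochastic flocking of the Cucker-Smale flock with randomly switching topologies, arXiv:1911.07390.
\bibitem{HL} S.-Y. Ha, J.-G. Liu, A simple proof of the Cucker-Smale flocking dynamics and mean-field limit, \emph{Commun. Math. Sci.} 7 (2009), 297--325.
\bibitem{HK} R. Hegselmann, U. Krause, Opinion dynamics and bounded confidence: models, analysis and simulation, \emph{J. Artif. Soc. Soc. Simul.} 5 (2002), no.~3.
\bibitem{Lorenz} J. Lorenz, Convergence to consensus in multiagent systems and the lengths of inter-communication intervals, arXiv:1101.2926.
\bibitem{Moreau} L. Moreau, Time-dependent unidirectional communication in multi-agent systems, arXiv:math/0306426.
\end{thebibliography}

\end{document}
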